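# An accelerated dual gradient-projection algorithm with no round-off floor for strictly convex quadratic programs with fixed-point data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing certificates for fixed-point dual gradient projection (DGP) guarantee convergence only to a neighborhood of the solution, whose size is set by the word length. This paper removes that error floor for feasible, strictly convex Quadratic Programs (QPs) whose data are exactly representable. We add an integrator and a feedback of rounding residuals to DGP. As in earlier work, the output is an average formed exactly outside the loop. After $\nu$ iterations, the initial error contributes $O(1/\nu^2)$ to primal infeasibility and suboptimality, while round-off contributes $O(1/\nu^{3/2})$ and $O(1/\nu)$, respectively. For fixed data, accuracy $\varepsilon$ is reached in $O(1/\sqrt\varepsilon)$ iterations with $\frac14\log_2(1/\varepsilon)+O(1)$ fractional bits. We also prove that each such QP has a finite word length at which the loop never overflows and enters a limit cycle whose mean is exactly the optimizer.

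**Keywords:** Embedded systems; Quadratic programming; Fixed-point arithmetic; Predictive control

## 1. Introduction

Linear Model Predictive Control (MPC) computes each control move by solving a QP. On inexpensive microcontrollers and FPGAs, fixed-point arithmetic is attractive for this task because it saves time, energy and chip area. The solver must then come with a certificate stating how many iterations and how many bits are enough for a prescribed accuracy.

Patrinos, Guiggiani, and Bemporad (2015) gave such a certificate for DGP under general polyhedral constraints. Their main results (Theorems 10 and 11) bound the primal infeasibility and suboptimality of the averaged iterate by

$$O(LD^2/\nu)+L_V\epsilon_z^2+4D\epsilon_\xi \tag{1}$$

when their parameter $\alpha$ equals 2. Here $1/L$ is the step size, $D$ bounds an optimal multiplier, $L_V$ is the smoothness constant of the cost, and $\epsilon_z,\epsilon_\xi$ bound the round-off in the two matrix–vector products. The last two terms form a floor. For accuracy $\varepsilon$, the certificate asks for $O(1/\varepsilon)$ iterations and $\log_2(1/\varepsilon)+O(1)$ fractional bits.

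In exact arithmetic, acceleration gives the rate $O(1/\nu^2)$ (Patrinos & Bemporad, 2014). Accelerated methods can, however, accumulate oracle errors (Devolder, Glineur, & Nesterov, 2014), and Patrinos et al. (2015) left the trade-off between speed and round-off as an open question. For the inexact dual fast gradient method, Necoara and Nedelcu (2013, Theorem 2.10) obtain a suboptimality bound in which the inner error is multiplied by $\nu+1$.

Other fixed-point analyses cover the fast gradient method and ADMM (Jerez et al., 2014), augmented Lagrangian methods (Zhang & Zavlanos, 2018), and the proximal gradient method on boxes (Krupa, Inverso, Tribastone, & Bemporad, 2023). Their certified accuracy is also limited by the word length. Iterative refinement solves QPs to arbitrary accuracy, but computes its residuals in rational arithmetic (Weber, Sager, & Gleixner, 2018).

### 1.1. Contribution

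We consider feasible, strictly convex QPs with exactly representable data, which is the setting of the fixed-point results of Patrinos et al. (2015). We propose a time-invariant variant of DGP that uses the same two matrix–vector products per iteration. All word lengths below refer to the loop; the output average is taken to be exact, as it is in that paper.

(a) *Acceleration with vanishing round-off terms.* Let $\epsilon$ be the rounding level of Definition 2. Theorems 4 and 5 replace (1) by

$$\frac{5LD}{\nu^2}+\frac{9\sqrt L\,\epsilon}{\nu^{3/2}}\quad\text{(infeasibility)},\qquad \frac{7LD^2}{\nu^2}+\frac{75\epsilon^2}{\nu}\quad\text{(suboptimality)}.$$

(b) *Fewer bits.* The accelerated iteration count is attained with $\frac14\log_2(1/\varepsilon)+O(1)$ fractional bits beyond those of the data. The number of integer bits is explicit and independent of $\varepsilon$ (Corollary 11).

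(c) *Exactness at a fixed word length.* The dual iterates are bounded for all time (Theorem 7). With enough integer bits, the loop therefore runs forever and its average converges to the exact optimizer (Corollary 12). This requires no Slater, rank or strict complementarity assumption on the QP. The number of integer bits depends logarithmically on a condition measure.

Table 1 compares the certificates for fixed data as $\varepsilon\to0$. The two rows for Necoara and Nedelcu are our translation of their bounds, with inner error of order $\epsilon^2$ and all other operations exact.

**Table 1.** Sufficient resources for accuracy $\varepsilon$.

| Method | Round-off term in the cost | Iterations | Fractional bits, up to $O(1)$ |
|---|---|---|---|
| Patrinos et al. (2015) | $L_V\epsilon_z^2+4D\epsilon_\xi$ | $O(1/\varepsilon)$ | $\log_2(1/\varepsilon)$ |
| Necoara and Nedelcu, gradient | $O(\epsilon^2)$ | $O(1/\varepsilon)$ | $\frac12\log_2(1/\varepsilon)$ |
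| Necoara and Nedelcu, fast gradient | $O(\nu\epsilon^2)$ | $O(1/\sqrt\varepsilon)$ | $\frac34\log_2(1/\varepsilon)$ |
| Corollary 11 | $O(\epsilon^2/\nu)$ | $O(1/\sqrt\varepsilon)$ | $\frac14\log_2(1/\varepsilon)$ |
| Corollary 12 | $O(\epsilon^2/\nu)$ | $O(1/\varepsilon)$ | $0$ |

Several ingredients are known. In exact arithmetic, our iteration is a rescaled variant of the accelerated primal–dual method of Chambolle and Pock (2011). Flammarion and Bach (2015) observed that rescaling gives constant coefficients on unconstrained quadratics. For least squares with zero-mean random noise, Dieuleveut, Flammarion, and Bach (2017) combined acceleration and averaging to obtain a $1/\nu^2$ term plus a $1/\nu$ term.

Feeding back rounding residuals is the principle of sigma–delta modulation (Inose & Yasuda, 1963). It has been combined with acceleration in unconstrained problems, using a shrinking quantizer (Lin, Kostina, & Hassibi, 2020) or compressors (Gao, Rodomanov, Rack, & Stich, 2025). Chou, Chung, and Lu (2018) showed that time averages of spikes in a continuous-time network solve nonnegative least squares, under regularity conditions. Theorem 7 is in the spirit of the perceptron boundedness theorem (Block & Levin, 1970). To our knowledge, none of these works gives (a)–(c), which hold with inequality constraints and worst-case rounding on a fixed grid.

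### 1.2. Structure of the paper

Section 2 shows that the floor in (1) does occur. Section 3 presents the method and its primal rates, and Section 4 bounds its iterates uniformly in time. Section 5 gives the fixed-point implementation and the bit counts. Section 6 concludes.

A prime denotes transposition and $[\cdot]_+$ the projection on the nonnegative orthant. The Euclidean and spectral norms are written $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We set $\langle x,w\rangle_Q=x'Qw$ and $\|x\|_Q^2=x'Qx$. The orthogonal projection on a subspace $S$ is $\Pi_S$. An index set used as a subscript selects entries or rows, and vector inequalities are entrywise.

## 2. Motivation

Consider the feasible problem

$$\text{minimize }\ V(z)=\tfrac12z'Qz+q'z\qquad\text{subject to }\ g(z)=Az-b\le0, \tag{2}$$

where $Q\succ0$ and $A\in\mathbb R^{m\times n}$. Let $z^\star$ be its solution, $V^\star=V(z^\star)$, and $L_V=\|Q\|$. We call $z$ an $(\varepsilon_V,\varepsilon_g)$-solution if $V(z)-V^\star\le\varepsilon_V$ and $\|[g(z)]_+\|_\infty\le\varepsilon_g$. The Lagrangian $V(z)+y'g(z)$ is minimized at

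$$z_y^\star=Ey+e,\qquad E=-Q^{-1}A',\quad e=-Q^{-1}q.$$

DGP iterates $z=Ey+e$ and $y\leftarrow y+g(z)/L$. The fixed-point version of Patrinos et al. (2015) rounds every product to the nearest grid point and clips $y$ to a representable box in the nonnegative orthant.

**Example 1.** Let $V(z)=z^2/2$ and $g(z)=1-\frac58z$, so that $E=\frac58$ and $z^\star=\frac85$. Run fixed-point DGP from $y=0$ with $L=1$ and $P\ge3$ fractional bits. Raising $y$ by one grid step lowers the computed $g$ by at most one step, so the update is a nondecreasing map of the grid. The iterates are therefore nondecreasing and bounded, hence eventually constant.

The primal average then tends to a grid point, whose distance from $\frac85$ is at least $2^{-P}/5$. Its limiting infeasibility or suboptimality is thus at least $2^{-P-3}$, although the data are exact.

A bound on the size of each error cannot by itself remove the floor, because a constant error in $g$ has the same effect as a change of $b$. We will instead arrange the arithmetic so that $g$ is evaluated exactly and the *partial sums* of the errors in $z$ stay bounded.

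## 3. Inexact dual gradient projection with an integrator

Let $s=b-Az^\star\ge0$. Since the constraints are linear, the set of optimal multipliers

$$Y^\star=\{y\ge0:\ Ey+e=z^\star,\ s'y=0\}$$

is nonempty. Fix $L>0$ with $L\ge2\|AQ^{-1}A'\|$. This allows the value $2\|A\|^2/\lambda_{\min}(Q)$ used by Patrinos et al. (2015). For all $x,y$,

$$y'Ax=-\langle Ey,x\rangle_Q,\qquad \|Ey\|_Q^2\le\tfrac L2\|y\|^2,\qquad\|Ax\|^2\le\tfrac L2\|x\|_Q^2. \tag{3}$$

### 3.1. Inexact oracle

**Definition 2.** A procedure that answers the successive queries $y_1,y_2,\dots$ with $z_1,z_2,\dots$ is an *$\epsilon$-compensated oracle* if

$$\eta_k\triangleq\sum_{i=1}^k(z_i-z^\star_{y_i})\quad\text{satisfies}\quad\|\eta_k\|_Q\le\epsilon\quad\text{for all }k.$$

Throughout Sections 3 and 4, $z_k$ is the answer of such an oracle to $y_k$. Starting from $y_1=0$ and $\sigma_0=0$, the method is

$$\sigma_k=\sigma_{k-1}+g(z_k),\qquad y_{k+1}=\Big[y_k+\tfrac1L\big(\sigma_k+g(z_k)\big)\Big]_+. \tag{4}$$

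Deleting $\sigma_k$ from the second equation gives back DGP. The output after $\nu\ge1$ iterations is the weighted average

$$\bar z_\nu=\frac1{\tau_\nu}\sum_{k=1}^\nu\Big(z_k+\sum_{i=1}^kz_i\Big)=\frac1{\tau_\nu}\sum_{k=1}^\nu(\nu+2-k)z_k,\qquad\tau_\nu=\frac{\nu(\nu+3)}2. \tag{5}$$

For the analysis, set $x_0=\eta_0=0$ and

$$d_k=z^\star_{y_k}-z^\star,\qquad x_k=\sum_{i=1}^kd_i,\qquad\zeta_k=2\eta_k-\eta_{k-1}.$$

Then $\|\zeta_k\|_Q\le3\epsilon$, and $d_k=E(y_k-y^\star)$ for every $y^\star\in Y^\star$. Since $g(z)=A(z-z^\star)-s$,

$$\sum_{i=1}^k(z_i-z^\star)=x_k+\eta_k,\qquad\sigma_k=A(x_k+\eta_k)-ks. \tag{6}$$

Let $\mu_k=[-Ly_k-\sigma_k-g(z_k)]_+$, so that $\mu_k\ge0$ and $\mu_k'y_{k+1}=0$. Using $g(z_k)=\sigma_k-\sigma_{k-1}$, the update (4) becomes

$$\begin{aligned}L(y_{k+1}-y_k)&=\sigma_k+g(z_k)+\mu_k\\&=A(x_k+d_k+\zeta_k)-(k+1)s+\mu_k.\end{aligned} \tag{7}$$

Finally, define $\theta_k\ge0$ by $\theta_k^2=\frac L4\|y_{k+1}-y_k\|^2+\frac12\|d_k\|_Q^2$. By (3),

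$$\|d_{k+1}\|_Q^2\le2\|d_k\|_Q^2+2\|d_{k+1}-d_k\|_Q^2\le4\theta_k^2. \tag{8}$$

### 3.2. Primal convergence rates

The next lemma shows that each iteration adds at most $9\epsilon^2$ to an energy function.

**Lemma 3.** *Let $y^\star\in Y^\star$ and $\mathcal E_k=\frac L2\|y_k-y^\star\|^2+\frac12\|x_k\|_Q^2$. For all $k\ge1$,*

$$\mathcal E_{k+1}-\mathcal E_k\le9\epsilon^2-(\theta_k-3\epsilon)^2-(k+1)s'y_{k+1}-\mu_k'y^\star. \tag{9}$$

*Moreover, let $D\ge\|y^\star\|$ and $R_\nu=(\frac32D^2+18\nu\epsilon^2/L)^{1/2}$. Then*

$$\mathcal E_k+\sum_{i=1}^{k-1}\mu_i'y^\star\le\tfrac L2R_\nu^2,\qquad1\le k\le\nu+1. \tag{10}$$

**Proof.** Take the inner product of (7) with $y_{k+1}-y^\star$. By (3), $s'y^\star=0$ and $\mu_k'y_{k+1}=0$,

$$\begin{aligned}&\tfrac L2\big(\|y_{k+1}-y^\star\|^2-\|y_k-y^\star\|^2+\|y_{k+1}-y_k\|^2\big)\\&\qquad=-\langle d_{k+1},x_k+d_k+\zeta_k\rangle_Q-(k+1)s'y_{k+1}-\mu_k'y^\star.\end{aligned}$$

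Since $x_{k+1}=x_k+d_{k+1}$,

$$2\langle d_{k+1},x_k+d_k\rangle_Q=\|x_{k+1}\|_Q^2-\|x_k\|_Q^2+\|d_k\|_Q^2-\|d_{k+1}-d_k\|_Q^2.$$

Substituting, and using $\|d_{k+1}-d_k\|_Q^2\le\frac L2\|y_{k+1}-y_k\|^2$, gives

$$\mathcal E_{k+1}-\mathcal E_k\le-\theta_k^2-\langle d_{k+1},\zeta_k\rangle_Q-(k+1)s'y_{k+1}-\mu_k'y^\star.$$

By (8), the first two terms on the right sum to at most $6\epsilon\theta_k-\theta_k^2=9\epsilon^2-(\theta_k-3\epsilon)^2$. This proves (9).

Since $y_1=0$ and $x_1=-Ey^\star$, we have $\mathcal E_1\le\frac34LD^2$. Summing (9) gives (10). □

**Theorem 4** (*Bound on primal infeasibility*). *Apply (4) to the QP (2) with an $\epsilon$-compensated oracle, and let $D\ge\|y^\star\|$ for some $y^\star\in Y^\star$. For all $\nu\ge1$,*

$$\|[g(\bar z_\nu)]_+\|\le\frac{5LD}{\nu^2}+\frac{9\sqrt L\,\epsilon}{\nu^{3/2}}. \tag{11}$$

**Proof.** Sum the first line of (7) over $k=1,\dots,\nu$. Since $g$ is affine, (5) yields

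$$\tau_\nu\, g(\bar z_\nu)=Ly_{\nu+1}-\sum_{k=1}^\nu\mu_k\le Ly_{\nu+1}. \tag{12}$$

By (10), $\|y_{\nu+1}\|\le D+R_\nu$. As $\tau_\nu\ge\nu^2/2$,

$$\|[g(\bar z_\nu)]_+\|\le2L(D+R_\nu)/\nu^2. \tag{13}$$

The bound $R_\nu\le\sqrt{3/2}\,D+\epsilon\sqrt{18\nu/L}$ now gives (11). □

**Theorem 5** (*Bound on primal suboptimality*). *Under the assumptions of Theorem 4, for all $\nu\ge1$,*

$$|V(\bar z_\nu)-V^\star|\le\frac{7LD^2}{\nu^2}+\frac{75\epsilon^2}\nu. \tag{14}$$

**Proof.** From $\nabla V(z^\star)=-A'y^\star$ and $s'y^\star=0$,

$$V(\bar z_\nu)-V^\star=\tfrac12\|\bar z_\nu-z^\star\|_Q^2-g(\bar z_\nu)'y^\star. \tag{15}$$

The definition of $R_\nu$ gives $\epsilon\le\frac14\sqrt LR_\nu$. Hence, by (10),

$$\|x_k+\eta_k\|_Q\le\tfrac54\sqrt LR_\nu,\qquad k\le\nu+1. \tag{16}$$

By (5) and (6),

$$\tau_\nu(\bar z_\nu-z^\star)=x_\nu+\eta_\nu+\sum_{k=1}^\nu(x_k+\eta_k).$$

Since $(\nu+1)/\tau_\nu\le2/\nu$, the first term on the right of (15) is at most $\frac{25}8LR_\nu^2/\nu^2$. For the second term, (12), $y_{\nu+1}'y^\star\ge0$ and (10) give

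$$-g(\bar z_\nu)'y^\star\le\frac1{\tau_\nu}\sum_{k=1}^\nu\mu_k'y^\star\le\frac{LR_\nu^2}{\nu^2}.$$

In the other direction, (15), (13) and $D\le R_\nu$ give

$$V(\bar z_\nu)-V^\star\ge-D\|[g(\bar z_\nu)]_+\|\ge-4LR_\nu^2/\nu^2.$$

Thus $|V(\bar z_\nu)-V^\star|\le\frac{33}8LR_\nu^2/\nu^2$, which implies (14). □

The method does not use $D$, which enters only the certificate. Unlike the one-sided cost bound of Patrinos et al. (2015, Corollary 12), the bound (14) has a transient term, but it is two-sided and tends to zero.

## 4. Uniform bound on the iterates

Inequality (10) allows the iterates to grow like $\epsilon\sqrt\nu$, which would eventually overflow any register. We now show that this growth stops.

Throughout this section we normalize to $Q=I$ and $L=1$. To do so, replace $z,y,A,b,q$ by $Q^{1/2}z$, $\sqrt Ly$, $AQ^{-1/2}/\sqrt L$, $b/\sqrt L$, $Q^{-1/2}q$. This preserves (4) and $\epsilon$, and gives $E=-A'$ and $\|A\|\le1$.

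### 4.1. A condition measure

The linear program $\min\{\nabla V(z^\star)'z:Az\le b\}$ is solved by $z^\star$, and its set of optimal multipliers is $Y^\star$. Every solvable linear program has a strictly complementary optimal pair (Goldman & Tucker, 1956). Hence there exist $z^\circ$ and $y^\circ\in Y^\star$ such that $s^\circ=b-Az^\circ\ge0$ and the sets

$$\mathcal I=\{i:y_i^\circ>0\},\qquad\mathcal J=\{i:s_i^\circ>0\}$$

partition $\{1,\dots,m\}$. Since $z^\circ$ may differ from $z^\star$, this places no restriction on the QP.

Let $a=z^\circ-z^\star$ and $N=\ker A_{\mathcal I}$, with $N=\mathbb R^n$ if $\mathcal I$ is empty. Then

$$s_{\mathcal I}=0,\qquad Aa=s-s^\circ,\qquad a\in N.$$

To cover unbounded multiplier sets, define

$$C=\{h\ge0:\ A'h=0,\ h's^\circ=0\},\qquad S=\operatorname{span}C,$$

and choose $h^\circ\in C$ with maximal support. Every vector in $S$ vanishes outside the support of $h^\circ$, which is contained in $\mathcal I$. Also $\Pi_SA=0$, $\Pi_Ss=0$, and $y^\circ+th^\circ\in Y^\star$ for all $t\ge0$.

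Let $\gamma\ge1$ be any number with the following properties:

1. The norms of $y^\circ,h^\circ,a$ are at most $\gamma$, and all nonzero entries of $y^\circ,s^\circ,h^\circ$ are at least $1/\gamma$.
2. $\operatorname{dist}(x,N)\le\gamma\|A_{\mathcal I}x\|$ for all $x$.
3. $\operatorname{dist}(y,C)\le\gamma(\|A'y\|+y's^\circ)$ for all $y\ge0$.

A finite $\gamma$ exists. For the third property this follows from the bound of Hoffman (1952): the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system.

### 4.2. Bound for an infinite horizon

For a parameter $t\ge1$, define a shifted energy and one of its parts:

$$\mathcal H_k=\tfrac12\|y_k-y^\circ-th^\circ\|^2+\tfrac12\|x_k-ta\|^2,$$

$$\mathcal F_k=\tfrac12\|y_{k,\mathcal J}\|^2+\tfrac12\|\Pi_Nx_k-ta\|^2+\tfrac12\|\Pi_S(y_k-y^\circ)-th^\circ\|^2.$$

Vectors supported on $\mathcal J$ are orthogonal to $S$, and $y^\circ_{\mathcal J}=0$. Therefore

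$$0\le\mathcal H_k-\mathcal F_k\le\tfrac12\operatorname{dist}(y_k-y^\circ,S)^2+\tfrac12\operatorname{dist}(x_k,N)^2. \tag{17}$$

Apply (9) with $y^\star=y^\circ+th^\circ$. Shifting $x_k$ by $ta$ adds $-ta'd_{k+1}=t(s-s^\circ)'y_{k+1}$ to the energy increment. For $k\ge t$ it follows that

$$\mathcal H_{k+1}-\mathcal H_k\le9\epsilon^2-\Delta_k,\qquad\Delta_k\triangleq(\theta_k-3\epsilon)^2+y_{k+1}'s^\circ+\mu_k'y^\circ. \tag{18}$$

The three terms of $\Delta_k$ are nonnegative and independent of $t$. By (18), the energy can rise only when $\Delta_k$ is small. The next lemma treats such steps.

**Lemma 6.** *Let $c\ge0$ and $\beta=\beta(c)\triangleq1+3\epsilon+c$. Suppose that $\Delta_k\le c$. Then:*

*(i) $\mathcal H_{k+1}\le\mathcal F_{k+1}+31\gamma^4\beta^2$;*

*(ii) if $k\ge t\ge9\gamma^3\beta$, then $\mathcal F_{k+1}\le\mathcal F_k$.*

**Proof.** Write $y=y_{k+1}$, $x=x_{k+1}$ and $w=d_k-d_{k+1}+\zeta_k$. Then (7) reads

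$$y-y_k=A(x+w)-(k+1)s+\mu_k. \tag{19}$$

From $\Delta_k\le c$ we get $\theta_k\le3\epsilon+\sqrt c\le\beta$. The definition of $\theta_k$, (8) and the first property of $\gamma$ then give

$$\|y-y_k\|\le2\beta,\quad\|d_{k+1}\|\le2\beta,\quad\|w\|\le3\beta,\quad y's^\circ\le\beta,\quad\|\mu_{k,\mathcal I}\|\le\gamma\beta.$$

Since $A'y=A'y^\circ-d_{k+1}$, we have $\|A'y\|\le\gamma+2\beta$. The rows $\mathcal I$ of (19) give $\|A_{\mathcal I}x\|\le5\beta+\gamma\beta$. By the other two properties of $\gamma$,

$$\operatorname{dist}(y-y^\circ,S)\le\gamma+\gamma(\gamma+3\beta)\le5\gamma^2\beta,\qquad\operatorname{dist}(x,N)\le6\gamma^2\beta. \tag{20}$$

Together with (17), this proves (i).

For (ii), apply $\frac12\|u\|^2-\frac12\|v\|^2\le u'(u-v)$ to each term of $\mathcal F$. By (19), the increment of the first term is at most

$$y_{\mathcal J}'A_{\mathcal J}(x+w)-(k+1)s'y.$$

Since $\Pi_Nx-ta\in N$ and $d_{k+1}=-A'(y-y^\circ)$, the increment of the second term is at most

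$$(\Pi_Nx-ta)'d_{k+1}=-y_{\mathcal J}'A_{\mathcal J}\Pi_Nx+t(s-s^\circ)'y.$$

Using $k\ge t$ and (20), the sum of these two increments is at most

$$y_{\mathcal J}'A_{\mathcal J}(x-\Pi_Nx+w)-t\,y's^\circ\le(9\gamma^2\beta-t/\gamma)\sum_{i\in\mathcal J}y_i\le0.$$

Finally, (19) gives $\Pi_S(y-y_k)=\Pi_S\mu_k$. The increment of the third term is therefore at most

$$\sum_{i=1}^m\mu_{k,i}\big([\Pi_S(y-y^\circ)]_i-th_i^\circ\big).$$

A summand vanishes if $\mu_{k,i}=0$ or $h_i^\circ=0$. In every other summand $y_i=0$, so $(y-y^\circ)_i\le0$. Then (20) gives

$$[\Pi_S(y-y^\circ)]_i\le5\gamma^2\beta\le t/\gamma\le th_i^\circ.$$

All summands are thus nonpositive, which proves (ii). □

**Theorem 7** (*Uniform bound*). *Apply (4) to the QP (2) with an $\epsilon$-compensated oracle, and let $\gamma$ be as in Section 4.1. There is an absolute constant $K$ such that, in the original variables,*

$$\sqrt L\|y_k\|+\|x_k\|_Q\le\Gamma\triangleq K\gamma^8(1+\epsilon)^4\qquad\text{for all }k\ge1. \tag{21}$$

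**Proof.** We keep the normalization and set

$$c_0=9\epsilon^2,\qquad c_1=31\gamma^4\beta(c_0)^2,\qquad t=\lceil9\gamma^3\beta(c_0+c_1)\rceil.$$

We claim that $\mathcal W_k=\max\{\mathcal H_k,\ c_1+\mathcal F_k\}$ is nonincreasing for $k\ge t$. There are three cases.

- If $\Delta_k>c_0+c_1$, then (17) and (18) give $\mathcal W_{k+1}\le c_1+\mathcal H_{k+1}\le\mathcal H_k$.
- If $c_0<\Delta_k\le c_0+c_1$, then $\mathcal H_{k+1}\le\mathcal H_k$ by (18), and $\mathcal F_{k+1}\le\mathcal F_k$ by Lemma 6(ii).
- If $\Delta_k\le c_0$, the two parts of Lemma 6 give $\mathcal W_{k+1}=c_1+\mathcal F_{k+1}\le c_1+\mathcal F_k$.

This proves the claim, so $\mathcal H_k\le c_1+\mathcal H_t$ for all $k\ge t$.

For $k\le t$, inequality (10) with $y^\star=y^\circ$ and $D=\gamma$ bounds $\|y_k-y^\circ\|$ and $\|x_k\|$ by $R_t=O(\gamma+\epsilon\sqrt t)$. The shifts $th^\circ$ and $ta$ have norm at most $t\gamma$. Hence, for all $k$ and with absolute implied constants,

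$$\|y_k\|+\|x_k\|=O(\sqrt{c_1}+\epsilon\sqrt t+t\gamma).$$

Since $c_1=O(\gamma^4(1+\epsilon)^4)$ and $t=O(\gamma^7(1+\epsilon)^4)$, (21) follows. □

Combining (21) with (12) gives $\|[g(\bar z_\nu)]_+\|\le2\sqrt L\,\Gamma/\nu^2$. Infeasibility thus decays at the accelerated rate for every fixed $\epsilon$, with a constant that depends on $\gamma$.

## 5. Fixed-point algorithm

Let $\mathbb F_p=2^{-p}\mathbb Z$, and let $\mathtt{fi}_p$ round each entry to the nearest point of $\mathbb F_p$, with a fixed rule for ties. A word with $r$ integer bits covers the range $[-2^{r-1},2^{r-1}-1]$.

We assume that the problem is scaled so that $L=1$ is admissible, and that the entries of $E,e,A,b$ then lie in $\mathbb F_{p_0}$ for some integer $p_0\ge0$. Patrinos et al. (2015) use the same scaling, and their error bounds (58) likewise take these data as exact.

### 5.1. Fixed-point implementation

Choose an integer $p\ge0$ and a saturation level $M$. Starting with $y_1,u_0,v_0,\tilde\sigma_0$ all zero, iterate

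$$\hat y_k=\mathtt{fi}_p(y_k+u_{k-1}),\qquad u_k=y_k+u_{k-1}-\hat y_k, \tag{22a}$$

$$z_k=\mathtt{fi}_p(E\hat y_k+e+v_{k-1}),\qquad v_k=E\hat y_k+e+v_{k-1}-z_k, \tag{22b}$$

$$g_k=Az_k-b,\qquad\tilde\sigma_k=\max\{\tilde\sigma_{k-1}+g_k,\,-M\}, \tag{22c}$$

$$y_{k+1}=[y_k+\tilde\sigma_k+g_k]_+. \tag{22d}$$

Every product has one factor in $\mathbb F_{p_0}$ and the other in $\mathbb F_p$. On a machine with $p_0+p$ fractional bits, the two explicit roundings are therefore the only ones. The choice $p=0$ is allowed.

The numerator of (5) is collected in two exact accumulators and divided once at the end. These need $2\log_2\nu+O(1)$ additional integer bits. They are never read by (22) and are not included in the word lengths below.

**Proposition 8.** *In the absence of overflow, steps (22a) and (22b) form an $\epsilon$-compensated oracle with*

$$\epsilon=2^{-p}\omega,\qquad\omega\triangleq\tfrac12\big(\sqrt m+\sqrt{nL_V}\big). \tag{23}$$

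**Proof.** We have $z_k-z^\star_{y_k}=E(u_{k-1}-u_k)+v_{k-1}-v_k$, so $\eta_k=-Eu_k-v_k$. Every entry of $u_k$ and $v_k$ has magnitude at most $2^{-p-1}$. Now use (3) and $\|v_k\|_Q\le\sqrt{L_V}\|v_k\|$. □

**Remark 9.** A compensated oracle is also available if $Q,q,A,b$ are representable but $E,e$ are not. Replace (22b) by any routine returning $z_k\in\mathbb F_p^n$ within distance $\epsilon_z$ of $-Q^{-1}(\rho_{k-1}+q+A'\hat y_k)$, and update

$$\rho_k=\rho_{k-1}+q+A'\hat y_k+Qz_k,\qquad\rho_0=0.$$

This update is exact, $\|Q^{-1}\rho_k\|\le\epsilon_z$, and $\eta_k=Q^{-1}\rho_k-Eu_k$. Theorems 4, 5 and 7 then apply with $\epsilon=\sqrt{L_V}\epsilon_z+2^{-p-1}\sqrt m$.

With $M=\infty$ and unlimited range, (22) is an instance of (4). We call this the *reference run*. By (6), the entries of $\sigma_k$ belonging to inactive constraints tend to $-\infty$ in that run. The next lemma shows that they can be saturated without changing the iterates.

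**Lemma 10.** *Let $1\le\nu\le\infty$. Let $\Lambda$ be a positive integer such that the reference run satisfies $\|y_k\|\le\Lambda$ and $\|x_k+\eta_k\|_Q\le\Lambda$ for all $k\le\nu+1$. Set $M=5\Lambda$ and take*

$$r\ge\log_2\big(\max\{\hat z,\ 5\Lambda+\hat g\}+1\big)+1, \tag{24}$$

*where $\hat z=\|E\|_\infty(\Lambda+1)+\|e\|_\infty+1$ and $\hat g=\|A\|_\infty\hat z+\|b\|_\infty$. Then the first $\nu$ iterations of (22) do not overflow with $r$ integer bits, and they produce the same $z_k,y_{k+1}$ as the reference run.*

**Proof.** By (3) and (6), the reference run satisfies $\sigma_k\le\Lambda$ and $\sigma_k-\sigma_j\le2\Lambda$ entrywise for $0\le j\le k\le\nu$. In particular, $g_k\le2\Lambda$.

First ignore overflow, and suppose that the two runs agree on $y_1,\dots,y_k$. They then agree on $z_1,\dots,z_k$ and $g_1,\dots,g_k$. If entry $i$ has never been saturated, then $\tilde\sigma_{k,i}=\sigma_{k,i}$. Otherwise, let $j\le k$ be the last time it was saturated. Then

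$$\sigma_{k,i}\le\tilde\sigma_{k,i}=-M+\sigma_{k,i}-\sigma_{j,i}\le-3\Lambda.$$

Since $y_{k,i}+g_{k,i}\le3\Lambda$, both runs give $y_{k+1,i}=0$. By induction the runs agree, and $-M\le\tilde\sigma_k\le\Lambda$.

All values computed in (22a) therefore have magnitude at most $\Lambda+1$. Those in (22b), including partial sums, have magnitude at most $\hat z$. Those in (22c) and (22d) have magnitude at most $5\Lambda+\hat g$. By (24), none overflows. □

### 5.2. Number of fractional bits

The following design rule needs only the data and a bound on one optimal multiplier.

**Corollary 11.** *Let the data be as above, let $D>0$ bound the norm of some $y^\star\in Y^\star$, and let $\varepsilon_V,\varepsilon_g>0$. Choose $\nu$ and an integer $p\ge0$ with*

$$\nu=\Big\lceil\max\Big\{\sqrt{8D/\varepsilon_g},\ \sqrt{12D^2/\varepsilon_V}\Big\}\Big\rceil,\qquad p\ge\tfrac12\log_2\nu+\log_2\frac{4\omega}D.$$

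*Choose $M$ and $r$ as in Lemma 10 with $\Lambda=\lceil4D\rceil$. Then $\nu$ iterations of (22), with $p_0+p$ fractional bits and $r$ integer bits, do not overflow, and $\bar z_\nu$ is an $(\varepsilon_V,\varepsilon_g)$-solution.*

**Proof.** By (23), $\epsilon\le D/(4\sqrt\nu)$, so $R_\nu\le2D$. By (10) and (16), Lemma 10 applies with this $\Lambda$. The right-hand sides of (11) and (14) are at most $8D/\nu^2\le\varepsilon_g$ and $12D^2/\nu^2\le\varepsilon_V$. □

For fixed data and $\varepsilon=\min\{\varepsilon_V,\varepsilon_g\}\to0$, this gives $\nu=O(1/\sqrt\varepsilon)$ and allows $p=\frac14\log_2(1/\varepsilon)+O(1)$. The value of $r$ does not depend on $\varepsilon$.

### 5.3. Number of integer bits for exact convergence

Theorem 7 provides a single word length that serves for every accuracy.

**Corollary 12.** *Let the data be as above and fix any integer $p\ge0$. Let $\epsilon$ be given by (23) and $\Gamma$ by (21). Choose $M$ and $r$ as in Lemma 10 with $\Lambda=\lceil\Gamma+\epsilon\rceil$. Then (22), with $p_0+p$ fractional bits and $r$ integer bits, never overflows, and (11) and (14) hold for all $\nu$. Moreover, $\{z_k\}$ is eventually periodic, and its mean over one period equals $z^\star$.*

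**Proof.** By Theorem 7, Lemma 10 applies with $\nu=\infty$. This proves the first assertions.

The state $(y_{k+1},\tilde\sigma_k,u_k,v_k)$ lies in a finite set and evolves by a time-invariant map. It is therefore eventually periodic, and so is $z_k$. By (6) and (21), the sums $\sum_{i\le k}(z_i-z^\star)$ are bounded. The sum over one period must thus be zero. □

The required $r$ grows only logarithmically with $\gamma$. In Example 1 we may take $p_0=3$ and $p=0$. Every $z_k$ is then an integer, and the limit cycle has mean exactly $\frac85$. Fixed-point DGP with the same step size misses this value at every word length.

## 6. Conclusions and future work

For feasible, strictly convex QPs with representable data, an integrator and a feedback of rounding residuals accelerate DGP and make the effect of round-off on the exact average vanish. The certified iteration count drops from $O(1/\varepsilon)$ to $O(1/\sqrt\varepsilon)$, with a quarter of the accuracy-dependent fractional bits in the loop. At a sufficiently large fixed word length, the average converges to the exact solution.

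The analysis does not cover the non-quadratic costs or the uncompensated oracle errors admitted by the abstract theory of Patrinos et al. (2015). It also leaves out the error made when the data are first stored. The constant $\gamma$ may be hard to compute, so Corollary 11, which does not use it, is the practical design rule. Future work includes determining whether the factor $\frac14$ can be lowered, and testing the method numerically and on hardware, which has not been done here.
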